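\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Approximating the Log-Concave Background of a Log-Lipschitz Bivariate Density, and Peeling Three-Dimensional Potatoes, in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{acj} define the log-concave background of a density as a log-concave minorant with the largest integral. Finding it is a nonconvex problem, which they treat on the line by local optimization. We show that in two dimensions the problem can be solved globally, to any accuracy, in polynomial time. For a density on the unit square whose logarithm is $L$-Lipschitz, a deterministic algorithm returns a log-concave minorant whose weight is within $\eps$ of the optimum in time $(2/\eps)^{C}$, where $C$ depends only on $L$. The background weight of such a density can therefore be estimated in polynomial time at the sup-norm rate of any efficiently computable density estimator. The same algorithm gives a fully polynomial-time approximation scheme for the largest convex subset of a three-dimensional polyhedron (potato peeling), and for the largest empty convex body among points in a cube. For the latter, the best previous bound that we know of is exponential in $\eps^{-3/2}$. The proof combines a conservation law for nearly optimal solutions with a semidefinite relaxation of constant level. The exponents are very large, and the algorithm is not meant for practical use.
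\end{abstract}

\section{Introduction}

\subsection{The log-concave background}

In a two-component mixture, one component often stands for background and the other for signal. \cite{patra} take the background density as known, and make the model identifiable by giving that density as much weight as possible. \cite{acj} keep this principle but assume only a shape for the background. When the shape is log-concavity, the weight of the background in $f$ is
\begin{equation}\label{pi0}
\pi_0(f):=\sup\Big\{\int h:\ h\text{ is log-concave and }0\le h\le f\Big\}.
\end{equation}
They prove on the line that the supremum is attained and that the plug-in estimator is consistent, and they point out that the definition makes sense in any dimension.

\subsection{The computational problem}

Their symmetric and monotone backgrounds have closed forms, but \eqref{pi0} does not. They discretize it and run sequential quadratic programming, noting that they know of no exact method. In terms of $\log h$, the problem asks for the \emph{maximum} of a convex function over a convex set, so a local method carries no guarantee. This has a statistical cost: their upper confidence limit for $\pi_0$ is valid only if the optimization is solved globally.

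On the line, a concave piecewise linear function can be built from left to right, and dynamic programming over a grid gives a global approximation. In the plane there is no such order. Searching through a net of concave functions takes time exponential in a power of the inverse accuracy, and we know of no earlier guarantee of a better kind.

\subsection{Our contribution}

We prove that, for $f$ on the unit square with $\log f$ bounded and Lipschitz with a fixed constant, \eqref{pi0} can be solved to accuracy $\eps$ in time polynomial in $1/\eps$ (Theorem~\ref{thm:lc}). Plug-in estimation and the confidence interval then become polynomial-time procedures on that class (Section~\ref{sec:est}). We deduce this from a result on the largest convex subset of a set in $\R^3$ (Theorem~\ref{thm:body}), which also yields a fully polynomial-time approximation scheme for potato peeling in three dimensions (Theorem~\ref{thm:potato}).

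The method is as follows. Within distance $\sqrt\gamma$ of an optimum, the problem is a linear program up to an error of order $\gamma$. We show that the near-optimal solutions of that program can be covered by a bounded number of balls of radius $\sqrt\gamma/2$, and that these balls can be found efficiently. Repeatedly halving the radius gives a search tree of polynomial size.

Smoothness does not explain the covering bound, since two solutions may differ by a zigzag of very high frequency that tilts neighboring facets in opposite directions. The bound comes from a conservation law. The squared difference of two solutions, integrated along the edges of an optimal polytope, puts tensions on the dual graph that are nearly in equilibrium. In a planar graph, this forces the movements of distant facets to be correlated. Section~\ref{sec:method} gives the algorithm and Section~\ref{sec:geometry} carries out this argument.

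\subsection{More related work}

Log-concave maximum likelihood is a convex problem and can be solved in polynomial time \citep{axelrod}. Dynamic programming is used to fit univariate log-concave densities by \cite{dks}.

The potato peeling problem of \cite{goodman} asks for the largest convex subset of a polygon. \cite{changyap} solve it in polynomial time, and \cite{cabello} approximate it in near-linear time. The closest work in three dimensions is that of \cite{dht}, who look for the largest convex body in a cube avoiding $n$ given points. They remark that they know of no analogue of the planar dynamic program, and obtain a $(1-\eps)$-approximation in time $\exp(O(\eps^{-3/2}\log\eps^{-1}))\,n^4\log^3n$. Like them, we begin by guessing an affine frame and passing to a grid.

Several of our tools are borrowed. Branching along a few nonconvex directions goes back at least to \cite{vavasis}, where these directions are given in advance. The relaxation is of the type introduced by \cite{sa} and \cite{ls}. Rounding by conditioning is due to \cite{brs} and \cite{gs}, and we use it in the form of reweighting, as in \cite{bks}. Our dual certificate is a sweeping of the kind used by \cite{rc} for convexity constraints. Lemma~\ref{lem:bony} is a discrete, operator-valued form of the interaction functional of \cite{bony}, which \cite{serre} relates to divergence-free positive tensors.

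\section{Log-concave background component}

We first state the geometric result, whose proof occupies Sections~\ref{sec:method} and~\ref{sec:geometry}. Fix $\Lambda\ge2$ and a rational vector $a\in\R^3$ with $|a|\le1$, and let $\mu$ be the measure with density $e^{\ip ax}$. Consider a set
\[
S\subset\{x\in\R^3:\ |x|\le\Lambda,\ \ip ax\ge-1\}.
\]
We access $S$ through a \emph{cube test}. Given an axis-parallel cube of side $\delta$, the test accepts only if the cube lies in $S$, and rejects only if its center is within $\Lambda\delta$ of the complement of $S$. Running times count bit operations and calls to the input. Throughout, $c$ and $C$ are positive constants that depend only on $\Lambda$ (or on $L$ below) and may change from line to line.

\begin{thm}\label{thm:body}
Suppose that the largest measure $\mu^*$ of a convex subset of $S$ is attained by a set containing the open unit ball. There is a deterministic algorithm that, for $0<\eps<1$, returns in time $(2/\eps)^C$ a convex polytope $K\subset S$ with $\mu(K)\ge\mu^*-\eps$.
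\end{thm}

\begin{thm}\label{thm:lc}
Let $f$ be a positive function on $[0,1]^2$ such that $\log f$ is $L$-Lipschitz and $|\log f|\le L$. There is a deterministic algorithm that, given access to the values of $f$ and $0<\eps<1$, returns in time $(2/\eps)^C$ a log-concave $h\le f$ with $\int h\ge\pi_0(f)-\eps$. Here $C$ depends only on $L$.
\end{thm}

\begin{proof}
Let $y_0=-3L-2$, let $S=\{(x,y):x\in[0,1]^2,\ y_0\le y\le\log f(x)\}$, and let $\mu$ have density $e^y$. If $h$ is feasible in \eqref{pi0}, then $\sup_{x'}\{\log h(x')-L|x-x'|\}$ is concave, $L$-Lipschitz, and lies between $\log h$ and $\log f$. So \eqref{pi0} has a maximizer whose logarithm is $L$-Lipschitz. Its integral is at least $e^{-L}$, so its logarithm is at least $-3L$ everywhere. The part of $S$ under that logarithm is convex, contains $[0,1]^2\times[y_0,y_0+1]$, and has measure $\pi_0-e^{y_0}$.

Conversely, let $K\subset S$ be convex with $\mu(K)\ge e^{-L}/2$, and define
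\begin{equation}\label{hK}
\log h(x)=\sup_{(x',y)\in K}\{y-L|x-x'|\}.
\end{equation}
Then $h$ is log-concave and $h\le f$. Since $K$ reaches height $-L-1$, we have $\log h\ge y_0$, and so $\int h\ge\mu(K)+e^{y_0}$. Hence $\mu^*=\pi_0-e^{y_0}$.

Move the origin to $(\frac12,\frac12,y_0+\frac12)$ and dilate by $2$. Up to a constant factor in $\mu$, we are then in the setting of Theorem~\ref{thm:body}, with $a=(0,0,\frac12)$ and $\Lambda$ depending on $L$. One evaluation of $f$ provides the cube test. The output is the polytope $K$, which describes $h$ through \eqref{hK}.
\end{proof}

\subsection{Estimation and consistency}\label{sec:est}

\begin{thm}
Let $f$ be a density on $[0,1]^2$ such that $\log f$ is $L$-Lipschitz, with $L$ known. Let $\hat f$ be an estimator, based on $n$ observations, that can be evaluated in time polynomial in $n$. Then one can compute, in time polynomial in $n$, a log-concave $\hat h$ such that
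\[
\Big|\int\hat h-\pi_0(f)\Big|\le C\big(\|\hat f-f\|_\infty+1/n\big).
\]
\end{thm}

\begin{proof}
We have $|\log f|\le2L$. Clip $\hat f$ to $[e^{-2L},e^{2L}]$, and let $\log\tilde f(x)$ be the minimum of $\log\hat f(x')+L|x-x'|$ over $x'$ in a grid of mesh $1/n$. Then $\log\tilde f$ is $L$-Lipschitz and uniformly within $C(\|\hat f-f\|_\infty+1/n)$ of $\log f$. The functional $\pi_0$ is monotone and homogeneous of degree one, so $\pi_0(\tilde f)$ is within the same order of $\pi_0(f)$. Apply Theorem~\ref{thm:lc} to $\tilde f$, with $4L$ in place of $L$ and $\eps=1/n$.
\end{proof}

For example, if $f$ is also H\"older of order $\beta\ge1$, standard boundary-corrected estimators give the rate $(\log n/n)^{\beta/(2\beta+2)}$; see \cite{gn}.

\paragraph{Confidence interval}
Suppose that $[\hat f_l,\hat f_u]$ is a confidence band for $f$ whose two edges satisfy the assumptions of Theorem~\ref{thm:lc}, and let $\hat h_l,\hat h_u$ be the corresponding outputs. Then $[\int\hat h_l,\int\hat h_u+\eps]$ contains $\pi_0(f)$ whenever the band contains $f$. It is at most $2\eps$ longer than the interval that exact optimization would give.

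\subsection{Potato peeling}

\begin{thm}\label{thm:potato}
Let $S\subset\R^3$ be a union of $m$ tetrahedra with rational vertices, with $n\ge0$ rational points removed. There is a deterministic algorithm that returns a convex polytope in $S$ whose volume is at least $1-\eps$ times that of any convex subset of $S$, in time polynomial in the input size and $1/\eps$.
\end{thm}

\begin{proof}
By the Blaschke selection theorem there is an optimal open convex set $K^*$. Slicing the largest tetrahedron through the removed points shows that $|K^*|\ge|S|/(m(n+1))$.

Place a barycentric grid of mesh $c/(m^2(n+1))$ in each tetrahedron. A convex subset of $K^*$ of volume at least $c'|K^*|$ occupies a fraction at least $c'/(m^2(n+1))$ of some tetrahedron. It therefore contains a grid point, if $c$ is small in terms of $c'$. Apply this to four small ellipsoids around the vertices of a large simplex inside the John ellipsoid of $K^*$. It follows that some four grid points span a simplex in $K^*$ of volume at least $c|K^*|$.

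Map that simplex affinely onto a fixed rational simplex containing the unit ball. The image of $K^*$ then contains the unit ball and has bounded volume, so it lies in a ball of absolute radius $\Lambda$. Intersect $S$ with that ball and apply Theorem~\ref{thm:body} with $a=0$. Containment in $S$ can be tested in polynomial time, using the arrangement of the planes of the faces. Do this for every quadruple of grid points, stop any run that exceeds the time bound, and keep the largest output that lies in $S$.
\end{proof}

\section{Numerical method}\label{sec:method}

From now on, integrals without a stated domain are over the unit sphere of $\R^3$, and $\|\cdot\|$ is the $L^2$ norm there. The operators $\nabla$ and $\Delta$ are those of $\R^3$.

\subsection{Discretization}

Let $\delta=c\eps^2$ and tile space with cubes of side $\delta$. Let $O$, the set of \emph{obstacles}, consist of the centers of the rejected cubes that meet $\{|x|\le2\Lambda\}$. We move these points one at a time, by at most $\delta/10$, so that no four are coplanar. Every point of $\{|x|\le2\Lambda\}\setminus S$ is within $\delta$ of $O$, and every obstacle is within $C\delta$ of the complement of $S$.

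Let $\cG$ be the set of convex functions $u$ on $\R^3$, positively homogeneous of degree one, with $u\ge1$ on $O$. Let $K_u=\{u\le1\}$. For $u\in\cG$,
\begin{equation}\label{outside}
u\ge1-\delta\Lip(u)\quad\text{on }\{|x|\le2\Lambda\}\setminus S.
\end{equation}
If $\Lip(u)\le C$, it follows that $(1-C\delta)K_u\subset S$. In that case $\mu(K_u)\le\mu^*+C\delta$, $c\le u\le C$ on the sphere, and $\ip ax\ge-2$ on $K_u$.

\begin{lem}
In polynomial time one can write down a rational polytope $\cK$, in a linear space of functions that are smooth off the origin, such that $\cK\subset\cG$, $\Lip(u)\le3$ on $\cK$, and some $u^\sharp\in\cK$ has $\mu(K_{u^\sharp})\ge\mu^*-C\delta$.
\end{lem}

\begin{proof}
Use the functions $u(x)=|x|P(x/|x|)$, with $P$ a polynomial of degree at most $N=\lceil C\delta^{-2}\rceil$. Require $u\ge1$ on $O$. Require also $|u(x)|\le2$ and $\partial_t^2u(x)\ge\delta/2$ for $(x,t)$ in a net, of mesh $c\delta N^{-3}$, of the set of orthonormal pairs. By Bernstein's inequality, every such $u$ is convex and at most $3$ on the sphere.

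The gauge $u^*$ of the optimal set is $1$-Lipschitz and at least $1-C\delta$ on $O$. Average $u^*(\varrho x)$ over rotations $\varrho$, with density proportional to $(1+\operatorname{tr}\varrho)^N$. The result is convex, has the required form, and is within $CN^{-1/2}\le\delta$ of $u^*$ on the sphere. Adding $C\delta|x|$ gives a function $u^\sharp$ that satisfies all constraints with slack of order $\delta$. The slack allows us to round the constraints inward to rational ones.
\end{proof}

\subsection{Linearization}

Suppose that we know $u_0\in\cK$ with $\|u_0-u^\sharp\|^2\le\gamma$, where $\delta\le\gamma\le c$. Define
\[
\rho(x)=u_0(x)^{-4}\exp\{\ip ax/u_0(x)\},\qquad J=\inf_{u\in\cG}\int\rho u .
\]
The weight $\rho$ is homogeneous of degree $-4$, and on the sphere $c\le\rho\le C$ and $|\nabla\rho|\le C$. Any $u\in\cG$ is at least $\Lip(u)/2$ on a spherical cap of fixed size, and at least $-\delta\Lip(u)$ on the whole sphere by \eqref{outside}. Thus
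\begin{equation}\label{coercive}
\int\rho u\ge c\Lip(u),\qquad u\in\cG.
\end{equation}

\begin{lem}\label{lem:lin}
For a suitable constant $C_1$, the polytope
\[
\cW=\Big\{u\in\cK:\ \int\rho u\le\min_{u'\in\cK}\int\rho u'+C_1\gamma\Big\}
\]
contains $u^\sharp$, and $\int\rho u\le J+2C_1\gamma$ on $\cW$. Every $u\in\cG$ with $\int\rho u\le J+2C_1\gamma$ satisfies $\|u-u_0\|^2\le C\gamma$.
\end{lem}

\begin{proof}
By \eqref{coercive} we need only consider $u\in\cG$ with $\Lip(u)\le C$. We have $\mu(K_u)=\int\int_0^{1/u(x)}e^{r\ip ax}r^2\,dr\,dx$. The second derivative of the inner integral with respect to $u$ is $u^{-5}e^{\ip ax/u}(4+\ip ax/u)$, which lies between $c$ and $C$. Hence
\[
c\|u-u_0\|^2\le\mu(K_u)-\mu(K_{u_0})+\int\rho(u-u_0)\le C\|u-u_0\|^2 .
\]
Since $\mu(K_u)\le\mu(K_{u^\sharp})+C\delta$, we get $\int\rho u^\sharp+c\|u-u_0\|^2\le\int\rho u+C_1\gamma$. All claims follow.
\end{proof}

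\subsection{A dual certificate}

The next construction is used only in the analysis. It is an optimal polytope for the linear problem, slightly randomized to break ties between facets.

Let $G=(G_z)_{z\in O}$ be independent and uniform on $[1,1+\tau]$. For vectors $p_z$ with $\ip{p_z}z\ge1$, put $\psi_G(x)=\max_z\ip{p_z}x/G_z$. We choose the $p_z$ to minimize $\E\int\rho\psi_G$, and call the minimum $J_\tau$. The objective is convex. It is differentiable because ties have probability zero, and coercive by \eqref{coercive}, as $(1+\tau)\psi_G\in\cG$. Taking for $p_z$ a subgradient at $z$ of some $u\in\cG$ shows that $J_\tau\le J$. Therefore $c\le|p_z|\le C$, and $\psi=\max_z\ip{p_z}\cdot$ belongs to $\cG$, with $J\le\int\rho\psi\le(1+\tau)J_\tau$.

We will let $\tau\to0$ with everything else fixed, and $o(1)$ refers to this limit. In particular, we assume $\tau$ so small that Lemma~\ref{lem:lin} applies to $\psi$. As the functions involved are Lipschitz, this gives
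\begin{equation}\label{sup}
|u-\psi|\le C\gamma^{1/4}\quad\text{on the sphere, for all }u\in\cW.
\end{equation}

Let $I_z(x)=\E[G_z^{-1}\mathbf 1\{z\text{ attains }\psi_G(x)\}]$, so that $1-\tau\le\sum_zI_z\le1$ almost everywhere. The optimality conditions read
\begin{equation}\label{kkt}
\int\rho I_z\,x=m_zz,\qquad m_z\ge0,\qquad\ip{p_z}z=1\ \text{ if }m_z>0,
\end{equation}
and Euler's identity gives $\sum_zm_z=J_\tau$. For $u\in\cW$ define
\[
\beta_z^u(x)=u(x)-\ip{\nabla u(z)}x\ge0,\qquad
\cE_z(u)=\int\rho I_zu-m_z=\int\rho I_z\beta_z^u+m_z(u(z)-1).
\]
The \emph{energies} $\cE_z$ are affine in $u$ and nonnegative on $\cW$, and $\sum_z\cE_z\le C\gamma$ there. For weights $\chi(z)\in[0,1]$ write $\cE_\chi=\sum_z\chi(z)\cE_z$. Finally let
\[
b_z(v,v')=\int\rho I_z\nabla(vv')\in\R^3 .
\]
Part (iii) of the next lemma is the conservation law.

\begin{lem}\label{lem:curv}
(i) Let $s\ge0$ be homogeneous of degree one with $\Lip(s)\le C$, and let $0<t\le c$. There is a function $\kappa^u\ge0$, linear in $u\in\cW$ and not depending on $z$, such that
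\[
s|\nabla\beta_z^u|\le3t^{-1}\beta_z^u+t\kappa^u,\qquad\int\kappa^u\le C\int s^2\Delta u .
\]
(ii) For $u,u',u''\in\cW$, we have $\int(u-u')^2(1+\Delta u'')\le C\gamma$.

\noindent(iii) For $u_1,\dots,u_4\in\cW$ and $0<t\le1$,
\[
\sum_z\chi(z)\,|b_z(u_1-u_2,u_3-u_4)|\le Ct\gamma+Ct^{-1}\sum_{i=1}^4\cE_\chi(u_i).
\]
\end{lem}

\begin{proof}
(i) Expand the inequality $\beta_z^u(x\pm ts(x)\mathbf e_i)\ge0$ to second order, with the sign that makes the linear term negative, and sum over $i$. This gives the pointwise bound with
\[
\kappa^u(x)=s(x)^2\sum_{i,\pm}\int_0^1\Delta u(x\pm rts(x)\mathbf e_i)\,dr .
\]
The maps $x\mapsto x\pm rts(x)\mathbf e_i$ are uniformly bi-Lipschitz and change $s$ by a factor of at most two. Integrating over $1\le|x|\le2$ and using homogeneity gives the second bound.

(ii) Lemma~\ref{lem:lin} bounds $\int v^2$, where $v=u-u'$. Let $X$ be the maximum of $\int v^2\Delta u''$ over all triples, which is finite. The field $\rho v^2\nabla u''$ is homogeneous of degree $-2$, so its divergence integrates to zero on the sphere. Hence
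\[
\int\rho v^2\Delta u''\le C\gamma+2\Big|\sum_z\int\rho I_z\,v\,\ip{\nabla v}{\nabla u''}\Big|.
\]
In the $z$th term, replace $\ip{\nabla v}{\nabla u''}$ by its value at $z$. Since $\int\rho I_zv=\cE_z(u)-\cE_z(u')$, the resulting sum is at most $C\gamma$. Since $\nabla u(x)-\nabla u(z)=\nabla\beta_z^u(x)$, and likewise for $u'$ and $u''$, part (i) with $s=|v|$ bounds the total error by $C(\gamma/t+tX)$. Taking $t$ small gives $X\le C\gamma$.

(iii) Let $v=u_1-u_2$ and $v'=u_3-u_4$. Then
\[
\int\rho I_zv'\nabla v=\int\rho I_zv'(\nabla\beta_z^{u_1}-\nabla\beta_z^{u_2})+\nabla v(z)\{\cE_z(u_3)-\cE_z(u_4)\}.
\]
Apply (i), with $s=|v'|$ and $ct$ in place of $t$, and then (ii). The term $v\nabla v'$ is symmetric.
\end{proof}

\subsection{The relaxation and the algorithm}

Fix $u^\circ\in\cW$. Below, polynomials are in the coordinates of $u$ in the affine hull of $\cW$. The letter $\ell$ denotes an affine function of $u$, and $\lambda$ one that is nonnegative on $\cW$. A linear functional $\mathsf L$ on quadratic polynomials is \emph{admissible} if $\mathsf L[\ell^2]\ge0$ and $\mathsf L[\lambda\lambda']\ge0$ for all $\ell,\lambda,\lambda'$, and if
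\begin{gather}
\int\mathsf L[(u-u^\circ)^2]\,(1+\Delta u')\le C_2\gamma\,\mathsf L[1]\quad\text{for all }u'\in\cW,\label{M2}\\
\int\max_{z\in O}\Big(\big|\mathsf L[(u-u^\circ)\nabla\beta_z^u]\big|-C_2\,\mathsf L[\beta_z^u]\Big)_+\le C_2\gamma\,\mathsf L[1].\label{M3}
\end{gather}
Admissible functionals form a convex cone. By Lemma~\ref{lem:curv}(i)--(ii), we can fix $C_2$ so that evaluation at any point of $\cW$ is admissible, with half of each right-hand side to spare.

A \emph{pseudo-expectation of level $r$} is a linear functional $\pE$ on polynomials of degree at most $r+2$, with $\pE[1]=1$, such that $q\mapsto\pE[\Pi q]$ is admissible for every product $\Pi=\lambda_1\cdots\lambda_r$. Every probability distribution on $\cW$ gives one. If $\pE[\Pi]>0$, then $\pE[\Pi u]/\pE[\Pi]$ satisfies every inequality $\lambda\ge0$, so it belongs to $\cW$. If $\pE[\Pi]=0$, then $\pE[\Pi u]=0$ because $\cW$ is bounded.

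For fixed $r$, we can maximize a linear objective over pseudo-expectations to accuracy $c\gamma$ in polynomial time, by the ellipsoid method \citep{gls}. Indeed, by Farkas' lemma it suffices to take each $\lambda$ among the constant $1$ and the defining inequalities of $\cW$. Condition \eqref{M2} is separated by a linear program and \eqref{M3} by pointwise maximization. The feasible set is bounded, and the uniform law on a small cube inside $\cW$ is strictly feasible with a margin of polynomial bit size. All integrands have polynomially bounded Lipschitz constants, so the integrals here and in the definition of $\cW$ can be replaced by rational quadratures of polynomial size. This changes only the constants.

The following is the main step. It is proved in Section~\ref{sec:geometry}.

\begin{thm}\label{thm:key}
For every $\alpha>0$ there are $r$ and $\gamma_0>0$, depending only on $\alpha$ and $\Lambda$, with the following property. If $\gamma\le\gamma_0$ and $\pE$ has level $r$, there are $2^r$ products $\Pi_i$, each of $r$ positive affine functions on $\cW$, such that $\sum_i\Pi_i=1$ and
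\[
\sum_i\pE\big[\Pi_i\|u-\bar u_i\|^2\big]\le\alpha\gamma,\qquad\bar u_i:=\pE[\Pi_iu]/\pE[\Pi_i].
\]
\end{thm}

\begin{lem}\label{lem:cover}
If $\gamma\le c$, one can compute in polynomial time at most $C$ points of $\cW$ such that every point of $\cW$ is within $\sqrt\gamma/2$ of one of them.
\end{lem}

\begin{proof}
Take $\alpha=1/60$, and $r$ as in Theorem~\ref{thm:key}. We grow a linear space $\cV$, starting from $\{0\}$. Let $D(u)$ be the squared distance from $u-u^\circ$ to $\cV$, and maximize $\pE[D]$ to within $\alpha\gamma$. If the value found is at most $2\alpha\gamma$, stop; then $D\le3\alpha\gamma$ on $\cW$.

Otherwise Theorem~\ref{thm:key} gives $\sum_i\pE[\Pi_i]D(\bar u_i)\ge\pE[D]-\alpha\gamma>\alpha\gamma$. By Farkas' lemma, each $\bar u_i$ is a convex combination of the points $\pE[\Pi u]/\pE[\Pi]$, where $\Pi$ is a product of at most $r$ defining inequalities. As $D$ is convex, one of these polynomially many points of $\cW$ has $D>\alpha\gamma$. Find it, add its difference with $u^\circ$ to $\cV$, and repeat.

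The points found are more than $\sqrt{\alpha\gamma}$ apart. Apply Theorem~\ref{thm:key}, with $\alpha/16$ and the corresponding level $r'$, to the uniform law on these points. By Markov's inequality, three quarters of them lie within $\sqrt{\alpha\gamma}/2$ of one of $2^{r'}$ centers. So there are at most $2^{r'+1}$ of them, and $\dim\cV\le C$.

When we stop, cover the ball of radius $C\sqrt\gamma$ in $\cV$ by $C$ cubes of diameter $\sqrt{\alpha\gamma}$. For each cube, find by linear programming a point $u\in\cW$ such that $u-u^\circ$ projects into it, if there is one. Two points of $\cW$ that project into the same cube are at squared distance at most $13\alpha\gamma<\gamma/4$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Computation of a nearly largest convex subset.}\label{tab:alg}
\medskip
\begin{tabular}{p{0.88\textwidth}}
\toprule
\textbf{inputs}: cube test for $S$, accuracy $\eps$\\
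\midrule
form $O$ and $\cK$; let $\gamma$ be a small constant and $\mathcal L$ a $\sqrt\gamma$-net of $\cK$\\
\textbf{while} $\gamma\ge\delta$ \textbf{do}\\
\quad for each $u_0\in\mathcal L$, form $\cW$ and compute the points of Lemma~\ref{lem:cover}\\
\quad replace $\mathcal L$ by the set of all these points, and $\gamma$ by $\gamma/4$\\
for each $u\in\mathcal L$, form the convex hull of the grid points in $(1-C\delta)K_u$\\
\midrule
\textbf{return} the hull of largest measure\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
Run the procedure in Table~\ref{tab:alg}. The first net has bounded size. To obtain it, prescribe short intervals for the values of $u$ on a fixed finite net of the sphere, in all possible ways, and solve a linear program for each. Abandon any call that exceeds the bounds of Lemma~\ref{lem:cover}.

By induction, $\mathcal L$ always contains a point within $\sqrt\gamma$ of $u^\sharp$, and the call for that point is not abandoned. There are $O(\log(1/\delta))$ rounds, each multiplying the size of $\mathcal L$ by at most $C$, so the total time is polynomial. At the end, some $u\in\mathcal L$ has $\mu(K_u)\ge\mu^*-C\sqrt\delta$. Shrinking and passing to the hull give a subset of $S$ and cost a further $C\delta$.
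\end{proof}

\section{Geometry of nearly optimal solutions}\label{sec:geometry}

We now prove Theorem~\ref{thm:key}. Until its last step, $\pE$ is an arbitrary admissible functional with $\pE[1]=1$. We write $\bar\ell=\pE[\ell]$ and $\bar u=\pE[u]\in\cW$. All $o(1)$ terms are uniform in $\pE$.

\subsection{Covariances}

The affine functions of $u$, with the inner product $\Cov$ defined by $\pE$ and modulo those of zero variance, form a Euclidean space $H$. Let $W(x)\in H$ be the class of $u\mapsto u(x)$, and let $\sigma(x)=\sd(W(x))$. For $\ell\in H$ put $v_\ell(x)=\Cov(\ell,W(x))$. A symmetric bilinear form $N$ on functions acts on $H$ through $(\ell,\ell')\mapsto N(v_\ell,v_{\ell'})$. We use the same letter for this operator, and the Hilbert--Schmidt inner product between operators.

Expanding $\pE[(\lambda\pm\ell)(\lambda'\pm\ell')]\ge0$ shows that
\begin{equation}\label{order}
|\pE[\ell\ell']|\le\pE[\lambda\lambda']\quad\text{whenever }|\ell|\le\lambda\text{ and }|\ell'|\le\lambda'\text{ on }\cW.
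\end{equation}
In particular $\Lip(\sigma)\le C$. The next lemma says that covariances are differences of genuine solutions.

\begin{lem}\label{lem:cov}
(i) If $|\ell|\le\lambda$ on $\cW$, there are $u',u''\in\cW$ with
\[
v_\ell=\bar\lambda(u'-u''),\qquad\bar\lambda(u'+u'')=\pE[\lambda u]+\bar\lambda\bar u .
\]
(ii) Suppose that $\pE[\cE_\chi^2]\le\gamma'^2$, with $\gamma'>0$, and that $\sd(g)\le1$. Then $v_g=2(u'-u'')$ for some $u',u''$ in $\cW'=\{u\in\cW:\cE_\chi(u)\le2\gamma'\}$.
\end{lem}

\begin{proof}
(i) If $\bar\lambda=0$ then $v_\ell=0$ by \eqref{order}. Otherwise define $2\bar\lambda u'=\pE[(\lambda+\ell)u]+(\bar\lambda-\bar\ell)\bar u$, and define $u''$ in the same way with $-\ell$.

(ii) Let $\ell$ be linear, with oscillation $\omega$ on $\cW'$. For $u\in\cW$, the point $\bar u+(u-\bar u)/(1+\cE_\chi(u)/\gamma')$ is in $\cW'$, and so is $\bar u$. Hence $|\ell-\bar\ell|\le\omega(1+\cE_\chi/\gamma')$ on $\cW$, and $\sd(\ell)\le2\omega$ by \eqref{order}. So $\ell(v_g)=\Cov(\ell,g)\le2\omega$, which is the support function of $2(\cW'-\cW')$ at $\ell$.
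\end{proof}

\subsection{The dual network}

We view the random polytope $\{\psi_G\le1\}$ from each of the six coordinate directions, which we call \emph{charts}. We describe the chart of $\mathbf e_3$. For $z$ with $p_{z,3}>0$, let $R_z\subset\R^2$ be the vertical projection of the facet $\ip{p_z}x=G_z$, which may be empty, and let $s_z=(p_{z,1},p_{z,2})/p_{z,3}$. For $\varphi$ homogeneous of degree $-3$, evaluated on the facet above $y$, the formula for solid angles gives
\begin{equation}\label{solid}
\E\int_{R_z}\varphi\,dy=p_{z,3}\int I_z\varphi .
\end{equation}

Almost surely, each side of the facet $z$ is shared with exactly one facet $z'$. To the pair $e=\{z,z'\}$ we attach a \emph{dual edge}: the image of $[p_z,p_{z'}]\cap\{p_3>0\}$ under $p\mapsto(p_1,p_2)/p_3$. It is the segment $[s_z,s_{z'}]$ if $p_{z',3}>0$, and a ray otherwise. In both cases its unit direction $t_{z,e}$ at $s_z$ is the outer normal of the corresponding side of $R_z$. Let $\nu_e$ be the expectation of the measure on the common edge of the two facets given by projected length. Define the \emph{tension}
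\[
T_e(v,v')=\int_{\R^3}\rho vv'\,d\nu_e .
\]
The divergence theorem on $R_z$ and \eqref{solid} give
\begin{equation}\label{equil}
\sum_{e\ni z}T_e(v,v')\,t_{z,e}=M_z\Big\{b_z(v,v')+\int I_z\,vv'\,\nabla\rho\Big\},
\end{equation}
where $M_z$ is the $2\times3$ matrix $p_{z,3}(\mathrm{Id},-s_z)$, whose entries are bounded by $C$.

\begin{lem}\label{lem:flux}
Consider a line through no $s_z$, with unit normal $n$. The sum of $|\ip{t_{z,e}}n|\,T_e$ over the dual edges that cross it has trace at most $C\gamma$, and is at most $C\gamma$ at $(v,v)$ for every $v\in\cW-\cW$.
\end{lem}

\begin{proof}
Let $\varphi$ be $\rho v^2$ or $\rho\sigma^2$, which is nonnegative and homogeneous of degree $-2$. After a rotation the line is $\{y_1=s\}$. Let $d$ be the unit vector proportional to $(1,0,-s)$, and let $\Sigma$ be the cone over the facets with $\ip{p_z}d>0$. An edge $\{z,z'\}$ crosses the line only if $\ip{p_z}d$ and $\ip{p_{z'}}d$ have opposite signs. So the sum in question is at most $\E\int\varphi\,|dx_2|$, taken along the silhouette of the polytope in direction $d$.

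The outer normal of $\Sigma$ has a negative component along $d$ on every wall. The divergence theorem on $\Sigma\cap\{1\le|x|\le2\}$, in which the two spherical terms cancel, therefore gives
\[
\int_{\rm silhouette}\varphi\,|\det(x,dx,d)|=-\int\mathbf 1_\Sigma\ip{\nabla\varphi}d .
\]
The shadow of the polytope on $d^\perp$ contains a disc of radius $c$ about the origin, and $\mathbf e_2\in d^\perp$. Hence $|\det(x,dx,d)|\ge c|dx_2|$. The sum is thus at most $C\sum_z|\int I_z\nabla\varphi|+C\tau$.

For $\varphi=\rho v^2$, this is at most $C\gamma$ by Lemma~\ref{lem:curv}. For $\varphi=\rho\sigma^2$, write
\[
\int I_z\nabla\varphi=\int I_z\sigma^2\nabla\rho+2\int\rho I_z\Cov(u,\nabla\beta_z^u)+2\Cov(\cE_z,\nabla u(z)).
\]
Summed in absolute value over $z$, the first term is at most $C\gamma$ by \eqref{M2}. So is the second, by \eqref{M3} applied to $\pE$ and to evaluation at $\bar u$. The third is at most $C\bar\cE_z$ by \eqref{order}.
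\end{proof}

The next lemma concerns any finite plane graph with straight edges whose nodes have distinct abscissae and distinct ordinates. Each edge carries a positive semidefinite operator $T_e$. Let $t_{s,e}$ be the unit direction of $e$ leaving the node $s$. Define the \emph{force} and the \emph{area} at $s$ by
\[
F_s=\sum_{e\ni s}T_e\,t_{s,e},\qquad
\cA_s=\frac12\sum_{e,e'\ni s}\ip{T_e}{T_{e'}}\Psi(t_{s,e},t_{s,e'}),
\]
where $\Psi(t,t')=|t\wedge t'|\,\mathbf 1\{t_1t_1'>0\}$. A \emph{cut} is a sum of the operators $|(t_{s,e})_i|\,T_e$ over some of the edges that cross a line $\{y_i=y\}$ free of nodes. It lies between $0$ and the sum over all those edges, which equals
\begin{equation}\label{fullcut}
-\sum_{s:\,s_i>y}F_{s,i}.
\end{equation}

\begin{lem}\label{lem:bony}
We have $\sum_s\cA_s=\sum_s\sum_{i=1}^2\ip{F_{s,i}}{N_{s,i}}$, where each $N_{s,i}$ is a signed sum of two cuts and of an operator $\sum_{s'}\theta_{s'}F_{s',2}$ with $|\theta_{s'}|\le1$.
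\end{lem}

\begin{proof}
Let $\phi_e$ be $T_e$ times the unit direction of $e$ that points to the right, and put $[\phi,\phi']=\ip{\phi_1}{\phi_2'}-\ip{\phi_2}{\phi_1'}$. Sweep a vertical line across the graph. Order the edges that it crosses from bottom to top, and let $Q=\sum_{e<e'}[\phi_e,\phi_{e'}]$. Then $Q$ is zero at the start and at the end.

At a node $s$, the edges that end there have decreasing slopes, and those that begin there have increasing slopes. So $Q$ jumps by $\cA_s+[F_s,\Phi_s^+-\Phi_s^-]$, where $\Phi_s^\pm$ is the sum of $\phi_e$ over the edges passing above, or below, $s$. Hence $\sum_s\cA_s=\sum_s[F_s,\Phi_s^--\Phi_s^+]$.

The first components of $\Phi_s^\pm$ are cuts. For the second component of $\Phi_s^+$, sum $F_{s',2}$ over the nodes in the open quadrant to the upper right of $s$. Only the crossings of the boundary contribute. Those on the vertical side give $-\Phi_{s,2}^+$, and those on the horizontal side, which we raise slightly, give minus a cut. The lower right quadrant treats $\Phi_{s,2}^-$ in the same way.
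\end{proof}

\subsection{Cells}

Fix a large integer $k$, put $\eta=k^{-1/4}$, and assume $\gamma\le1/k$. In a given chart, let
\[
\varpi_z(y)=\mathbb P(y\in R_z),\qquad w_z=\int_{\R^2}\varpi_z,\qquad\Omega_z=\{\varpi_z\ge1/4\}.
\]
The pairs $(y,G)$ with $y\in R_z$ form a convex set, so $\varpi_z$ is log-concave \citep{prekopa}. We identify $y$ with the point above it on the plane $\ip{p_z}x=1$, which is within $O(\tau)$ of the random facet when $p_{z,3}\ge c$.

Let $\tau\to0$ along a sequence on which all $p_z$ and $w_z$ converge, and on which the set $\{z:m_z>0\}$ and the following classification do not change. Call $z$ a \emph{cell} of the chart if $p_{z,3}\ge|p_z|/2$, $\lim w_z>0$ and $\Omega_z\ne\emptyset$. A cell is \emph{large} if $w_z\ge1/(10k)$. Any other cell is \emph{short} if the major semi-axis of the covariance ellipse of $\varpi_z/w_z$ is at most $\eta$, and \emph{long} otherwise.

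Each facet of the limiting polytope has, in some chart, a unit normal with last coordinate above $1/2$. Let $y$ be interior to its projection. For small $\tau$, the values $\varpi_z(y)$ sum to one over the $z$ whose planes converge to that facet. Those with $w_z>0$ have $m_z>0$, so by \eqref{kkt} they lie on their own planes. There are at most three of them, as no four obstacles are coplanar. So almost every such $y$ is eventually in one of the sets $\Omega_z$. Since $|\Omega_z|\le4w_z$, we conclude that
\begin{equation}\label{cores}
\int\sigma^2\le C\sum_{\rm charts}\ \sum_{\text{cells }z}\int_{\Omega_z}\sigma^2\,dy+o(1).
\end{equation}
For the same reason, at most three cells share the same point $s_z$.

Let $\cA_z$ be the area at $s_z$ formed from the dual edges $e\ni z$, in any orthonormal coordinates in which none of them is vertical.

\begin{lem}\label{lem:cell}
For every cell $z$ there is $g\in H$ with $\sd(g)\le1$ such that $\int_{\Omega_z}\sigma^2\le CY_z+C\eta\bar\cE_z+o(1)$, where
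\[
Y_z=\|v_g\|^2\ \text{(large)},\qquad
Y_z=\frac{w_z}\eta\sum_{e\ni z}T_e(v_g,v_g)\ \text{(long)},\qquad
Y_z=\sqrt{w_z\cA_z}\ \text{(short)}.
\]
\end{lem}

\begin{proof}
\emph{Shape of the cell.} Let $U$ be the covariance ellipse, centered at the barycenter of $\varpi_z$, with semi-axes $l_1\ge l_2$. \emph{Normalized coordinates} are those in which $U$ is the unit disc. An isotropic log-concave density in the plane is at least $c$ on a disc of radius $c$ about the origin, and at most $Ce^{-c|y|}$ \citep[Section 5]{lv}. Since $1/4\le\max\varpi_z\le1$, the same bounds hold for $\varpi_z$ in normalized coordinates. Also $|U|\asymp w_z$ and $\Omega_z\subset CU$.

With probability at least $c$, we have $cU\subset R_z\subset CU$. To see this, note that $|R_z\cap cU|\ge c$ with probability at least $c$, in normalized coordinates. So some fixed disc, with center $y'\in cU$ and radius $c'$, lies in $R_z$ with probability at least $c$. The probability that $R_z$ contains a given disc is log-concave in the center and the radius, again by Pr\'ekopa's theorem. It is at least $c$ at $(y',c')$ and at $(-y',0)$, hence at $(0,c'/2)$. If $R_z$ contains that disc and is not contained in $CU$, it has area at least $c$ outside $\frac C2U$. For large $C$ this has small probability, by the tail bound and Markov's inequality.

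\emph{Affine approximation.} By \eqref{solid} and \eqref{kkt}, $m_z\asymp w_z$, and the barycenter of $\rho\varpi_z$ is within $o(1)$ of $z$. On the plane of $z$ write
\[
u=1+A+B,\qquad A(y)=\ip{\nabla u(z)}{y-z},\qquad B(y)=\beta_z^u(y)+u(z)-1\ge0 .
\]
Then $\int\varpi_z\bar B\le C\bar\cE_z+o(1)$. By Markov's inequality, the event
\[
\Gamma=\Big\{cU\subset R_z\subset CU,\ \int_{R_z}\bar B\le C\bar\cE_z+o(1)\Big\}
\]
has probability at least $c$.

By \eqref{sup}, $|u-1|\le C\eta$ on every $R_z$. So $A\le C\eta$ on the support of $\varpi_z$, while its mean under $\rho\varpi_z$ is $o(1)$. Thus $\int\varpi_z|A|\le C\eta w_z$, and since $A$ is affine, $|A|\le C\eta$ on $CU$. Therefore $B\le C\eta$ on $\Omega_z$, on $cU$, and on $R_z$ when $\Gamma$ holds. On these sets, \eqref{order} shows that $V=\pE[B^2]$ satisfies
\begin{equation}\label{V}
\Var B\le V\le C\eta\bar B,\qquad|\nabla V|\le C\bar B .
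\end{equation}

Let $\varsigma=\max_U\Var A$, and choose $g$ with $\sd(g)\le1$ so that the affine function $A_g=\Cov(g,A)$ has $\max_UA_g^2=\varsigma$. Then $(v_g-A_g)^2\le V$. By \eqref{V}, $\int_{\Omega_z}\sigma^2\le Cw_z\varsigma+C\eta\bar\cE_z+o(1)$. It remains to bound $w_z\varsigma$, which is at most $C\int_{cU}A_g^2$.

\emph{Large cells.} We have $\int_{cU}A_g^2\le C\int\varpi_zv_g^2+2\int_{cU}V$, which gives the claim.

\emph{Long cells.} Here $l_2\le Cw_z/\eta\le C\eta$. On $\Gamma$, consider the chords $I$ of $R_z$ that are parallel to the minor axis and meet $\frac c2U$. Their lengths are comparable to $l_2$. Let $y^\pm$ be the ends of $I$. Convexity of $A_g^2$ and \eqref{V} give
\[
\int_IA_g^2\le Cl_2\sum_\pm(v_g^2+V)(y^\pm),\qquad
l_2V(y^\pm)\le C\int_I(V+l_2|\nabla V|)\le C\eta\int_I\bar B .
\]
Integrate over the chords and take the expectation on $\Gamma$.

\emph{Short cells.} Let $R,R'$ be independent copies of $R_z$, with outer normals $n,n'$. By the definition of the tensions,
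\[
\cA_z\ge c\,\E\int_{\partial R}\int_{\partial R'}\Cov(W(y),W(y'))^2\,\Psi(n,n')\,dy\,dy'-o(1).
\]
Pass to normalized coordinates. This extracts a factor $|U|\asymp w_z$, and replaces $\{n_1>0\}$ by another half-plane. Assume that both copies satisfy $\Gamma$.

First, $\iint\Psi\ge c$. Indeed, when $R'=R$, the two arcs on which $n_1$ has constant sign cut $R$, along their common chord, into two pieces. The area of each piece is a quarter of $\iint|n\wedge n'|$ over its arc. So $\iint\Psi=4|R|$. The integral is additive in each argument under Minkowski addition. Hence in general it is four times the mixed area of $R$ and $R'$, which is at least $|R\cap R'|$.

Second, $\rho$ varies by at most $C\eta|y|$ in these coordinates, so $z$ is within $C\eta$ of the origin. For large $k$, arc length on $\partial R$ and on $\partial R'$ is therefore comparable to the angle seen from $z$. Now $\Cov(A(y),A(y'))=(y-z)^\top M(y'-z)$ for a positive semidefinite $2\times2$ matrix $M$ of norm comparable to $\varsigma$. Let $\xi$ be a small constant. Outside a set of $y'$ of length $C\xi$, we have $|M(y'-z)|\ge c\xi\varsigma$. For such $y'$, and outside a set of $y$ of length $C\xi$, we have $|\Cov(A(y),A(y'))|\ge c\xi^2\varsigma$.

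Third, integrating along rays from the origin and using \eqref{V} with $l_1\le\eta$ gives
\[
\int_{\partial R}V\le C\int_R(V+|\nabla V|)\le(C\eta\bar\cE_z+o(1))/w_z .
\]
If the right-hand side exceeds $\xi^7\varsigma$, the claim already holds. Otherwise $\sd(B)\le\xi^3\sqrt\varsigma$ outside a set of length $\xi$ on each boundary. Then $|\Cov(W(y),W(y'))|\ge(c\xi^2-C\xi^3)\varsigma$ outside a set of pairs of measure $C\xi$. For small $\xi$, the first point gives $\cA_z\ge cw_z\varsigma^2-o(1)$.
\end{proof}

\subsection{Localization}

In each chart, put mass $w_z$ at $s_z$ for every short or long cell. The total mass is at most $C$, it lies in the disc of radius $2$, and every atom is less than $1/k$. Choose successively a smallest closed disc $D_j$, of radius $r_j>0$, containing at least $1/k$ of the mass not yet covered. When less than $1/k$ remains, finish with the disc of radius $2$. There are at most $Ck$ discs. The doubled disc $2D_j$ is covered by $C$ discs of radius $r_j/2$, so it contains at most $C/k$ of the mass outside the earlier discs.

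Let $\zeta_j\in[0,1]$ be $r_j^{-1}$-Lipschitz, equal to $1$ on $D_j$ and to $0$ outside $2D_j$. Put $\chi_j=\zeta_j\prod_{i<j}(1-\zeta_i)$. Write $\chi_j(z)=\chi_j(s_z)$ if $p_{z,3}>0$, and $\chi_j(z)=0$ otherwise. Then $\sum_j\chi_j\le1$, with equality at the short and long cells, and
\begin{equation}\label{mass}
\sum\{w_z:\ z\text{ short or long},\ \chi_j(z)>0\}\le C/k .
\end{equation}

Let $\omega$ be the surface measure of the sphere plus the sum, over all charts, all $j$ and all dual edges $e=\{z,z'\}$, of $|\chi_j(z)-\chi_j(z')|\rho\nu_e$. We have $|\chi_j(z)-\chi_j(z')|\le\sum_ir_i^{-1}\,\mathrm{length}(e\cap2D_i)$. Integrating Lemma~\ref{lem:flux} over the horizontal and vertical lines that meet $2D_i$, we obtain
\begin{equation}\label{omega}
\int_{\R^3}\sigma^2d\omega\le C_k\gamma,\qquad\int_{\R^3}v^2d\omega\le C_k\gamma\quad\text{for }v\in\cW-\cW,
\end{equation}
where $C_k$ depends only on $k$ and $\Lambda$. Write $\cE_j$ for $\cE_{\chi_j}$, and define a Euclidean norm by
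\[
\|v\|_*^2=\gamma^{-1}\int_{\R^3}v^2d\omega+\gamma^{-2}\sum_{\rm charts}\sum_j\Big(\sum_z\chi_j(z)\int\rho I_zv\Big)^2 .
\]
This norm does not depend on $\pE$. The squared diameter of $\cW$ and $\pE\|u-\bar u\|_*^2$ are both at most $C_k$.

\begin{lem}\label{lem:var}
Let $0<\vartheta\le k^{-2}$, and suppose that
\begin{equation}\label{flat}
\|v_g\|_*^2\le\vartheta\quad\text{whenever }\sd(g)\le1 .
\end{equation}
Then $\pE\|u-\bar u\|^2=\int\sigma^2\le(Ck^{-1/8}+C_k\vartheta^{1/4})\gamma+o(1)$.
\end{lem}

\begin{proof}
By \eqref{flat} and \eqref{omega}, whenever $\sd(g)\le1$,
\begin{equation}\label{small}
\int v_g^2d\omega\le\vartheta\gamma,\qquad\Var\cE_j\le\vartheta\gamma^2,\qquad
\iint\Cov(W(x),W(x'))^2d\omega\,d\omega\le C_k\vartheta\gamma^2 .
\end{equation}
Fix a chart and let $\gamma_j=\bar\cE_j+\gamma/k$. Then $\sum_j\gamma_j\le C\gamma$ and $\pE[\cE_j^2]\le\gamma_j^2$. By Lemma~\ref{lem:cov}(ii), $v_g/2$ is a difference of two points of $\cW$ at which $\cE_j\le2\gamma_j$.

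\emph{The $j$th network.} Split every dual edge $e=\{z,z'\}$ at an interior point, and give the part next to $s_z$ the tension $\chi_j(z)T_e$. Drop unbounded parts, which carry no tension. Make every crossing a node, merge overlapping pieces by adding their tensions, and rotate so that Lemma~\ref{lem:bony} applies. All terms in the areas are nonnegative, so $\sum_s\cA_s\ge\sum_z\chi_j(z)^2\cA_z$.

Call a form \emph{tame} if it is $\int vv'd\omega'$ for a signed measure with $|\omega'|\le C\omega$. By \eqref{equil}, each component of a force splits as $F_{s,i}=F_{s,i}^\circ+F_{s,i}^\bullet$. The parts $F^\bullet$ are the components of $\chi_j(z)M_zb_z$, placed at $s_z$. The parts $F^\circ$ come from $\nabla\rho$ and from the split points. They are tame, and the total variations of their measures sum to at most $C\omega$.

Every cut $N$ in this network satisfies, for $\sd(g)\le1$ and $v\in\cW-\cW$,
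\begin{equation}\label{cuts}
N(v_g,v_g)\le C\sqrt{\gamma\gamma_j},\qquad N(v,v)\le C\gamma .
\end{equation}
The first bound follows from \eqref{fullcut}, \eqref{small} and Lemma~\ref{lem:curv}(iii) with $t=c\sqrt{\gamma_j/\gamma}$. The second is Lemma~\ref{lem:flux}.

\emph{Terms with $F^\bullet$.} Write $g\odot\ell=g\otimes\ell+\ell\otimes g$. As an operator on $H$,
\[
b_{z,i}=\int\rho I_z\,W(x)\odot\partial_i\beta_z^u(x)\,dx+\partial_iu(z)\odot\cE_z .
\]
Apply Lemma~\ref{lem:curv}(i) with $s=\sigma$ and $t=c$. It gives $|\sigma\,\partial_i\beta_z^u|\le C(\beta_z^u+\kappa^u)$, and $\int\kappa^u\le C\gamma$ on $\cW$ by \eqref{M2}. Also $\sd(\partial_iu(z))\le C$. So the forces $F^\bullet$ are sums and integrals of terms $g\odot\ell$, with $\sd(g)\le1$ and $|\ell|\le\lambda$ on $\cW$. Let $\lambda_j$ be the total of these $\lambda$ over the $j$th network. Then $\sum_j\lambda_j\le C\gamma$ on $\cW$.

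By Lemma~\ref{lem:cov}(i), $\ip{g\odot\ell}N=2\bar\lambda\,N(v_g,u'-u'')$ with $u',u''\in\cW$. We bound $\sum_{s,i}\ip{F_{s,i}^\bullet}{N_{s,i}}$ for three kinds of operators $N_{s,i}$.
\begin{enumerate}
\item[(a)] If they are tame, the Cauchy--Schwarz inequality with \eqref{omega} and \eqref{small} gives $C_k\sqrt\vartheta\,\gamma^2$.
\item[(b)] If they are cuts, the Cauchy--Schwarz inequality with \eqref{cuts} gives $C\bar\lambda_j\gamma(\gamma_j/\gamma)^{1/4}$.
\item[(c)] If they have the form $\sum_{s'}\theta_{s'}F^\bullet_{s',2}$, use Lemma~\ref{lem:curv}(iii) with $t=c\sqrt{\gamma_j/\gamma}$. By Lemma~\ref{lem:cov}(i) and \eqref{small}, the total of $\bar\lambda\{\cE_j(u')+\cE_j(u'')\}$ is
\[
\pE[\lambda_j\cE_j]+\bar\lambda_j\bar\cE_j\le2\bar\lambda_j\gamma_j+C\sqrt\vartheta\,\gamma^2 .
\]
This gives $C\bar\lambda_j\sqrt{\gamma\gamma_j}+C_k\sqrt\vartheta\,\gamma^2$.
\end{enumerate}

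\emph{Terms with $F^\circ$.} When $F^\circ_{s,i}$ is paired with a cut, replace its measure by the total variation, and the cut by the larger operator \eqref{fullcut}. The pairing can only increase. Now $F^\circ_{s,i}$, or its total variation, is always paired with a sum of forces with bounded coefficients. Exchange the order of summation. We obtain a bounded number of sums $\sum_{s'}\ip{N'_{s'}}{F_{s',i}}$, with every $N'_{s'}$ tame. Their $F^\bullet$ parts are covered by (a), and their $F^\circ$ parts by the last bound in \eqref{small}.

Lemma~\ref{lem:bony} therefore yields
\begin{equation}\label{areas}
\sum_z\chi_j(z)^2\cA_z\le C\bar\lambda_j\gamma(\gamma_j/\gamma)^{1/4}+C_k\sqrt\vartheta\,\gamma^2 .
\end{equation}

\emph{Summation.} We add up the bounds of Lemma~\ref{lem:cell}. The terms $\eta\bar\cE_z$ total at most $C\eta\gamma$. There are at most $Ck$ large cells, which contribute at most $Ck\vartheta\gamma$.

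For a long cell, $\chi_j(z)\sum_{e\ni z}T_e$ is at most the sum of four cuts, along lines passing close to $s_z$. By \eqref{mass} and \eqref{cuts},
\[
\sum_{z\text{ long}}Y_z\le\frac C{k\eta}\sum_j\sqrt{\gamma\gamma_j}\le Ck^{-1/4}\gamma .
\]
For the short cells, we use \eqref{mass}, \eqref{areas} and the Cauchy--Schwarz inequality twice. Since $\sum_j(\gamma_j/\gamma)^{1/4}\le Ck^{3/4}$,
\[
\sum_{z\text{ short}}Y_z\le\frac C{\sqrt k}\sum_j\Big(\sum_z\chi_j(z)^2\cA_z\Big)^{1/2}\le Ck^{-1/8}\gamma+C_k\vartheta^{1/4}\gamma .
\]
Sum over the charts and apply \eqref{cores}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Choose $k$, then $\vartheta$, then $\tau$, so that the bound in Lemma~\ref{lem:var} is at most $\alpha\gamma/2$. Only $\tau$ depends on the instance. Let $\gamma_0=\min(c,1/k)$.

Starting from $\pE$, we split each current functional $r$ times in succession into the two reweighted functionals $q\mapsto\pE[(1\pm\ell)q]$. Here $\pE[\ell]=0$ and $|\ell|\le1/2$ on $\cW$. Each split lowers the level by one, and the parent is the average of its children. If the current functional satisfies \eqref{flat}, take $\ell=0$. Otherwise take $g$ violating \eqref{flat}, and
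\[
\ell(u)=\frac{\ip{v_g}{u-\bar u}_*}{C_k\|v_g\|_*},
\]
with $C_k\ge1$ large enough that $|\ell|\le1/2$.

In the latter case $\sd(\ell)\ge\Cov(\ell,g)\ge\sqrt\vartheta/C_k$. The children have means $\bar u\pm v_\ell$, and $\|v_\ell\|_*\ge\Var\ell\ge\vartheta/C_k^2$. So the average of $\pE\|u-\bar u\|_*^2$ over the children is smaller than its value at the parent by at least $\vartheta^2/C_k^4$. This quantity is nonnegative and initially at most $C_k$.

A leaf that violates \eqref{flat} has only violating ancestors. Hence the fraction of such leaves is at most $C_k^5/(r\vartheta^2)$. They have $\pE\|u-\bar u\|^2\le C\gamma$ by \eqref{M2}, and the other leaves have at most $\alpha\gamma/2$. For $r$ large in terms of $\alpha$ and $\Lambda$, the average is at most $\alpha\gamma$. The $\Pi_i$ are the products of the factors $(1\pm\ell)/2$ along the branches.
\end{proof}

\section{Conclusion and discussion}

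Although the problem posed by \cite{acj} is nonconvex, for log-Lipschitz densities on the square its value can be approximated globally in polynomial time. At every scale, only a bounded number of directions need to be searched.

\subsection{Limitations}

The exponent in Theorem~\ref{thm:lc} depends on $L$, and even the absolute exponent in Theorem~\ref{thm:potato} is far too large for implementation. We have therefore run no experiments. Our guarantee concerns the weight of the output, and does not say that the output is close to a particular maximizer, which need not be unique. We do not treat densities that vanish or have unbounded support, where $\rho$ is no longer bounded below.

\subsection{Generalization to higher dimensions}

The linearization and the conservation law do not use the dimension in an essential way. Lemma~\ref{lem:bony} does, since it sweeps a planar network. \cite{serre} proves a scalar inequality of this kind in every dimension, but our argument needs one with operator-valued tensions. We do not know whether the log-concave background of a density in three or more variables can be approximated in time polynomial in $1/\eps$.

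\end{document}
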